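\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Fundamental Limits of Bandits with Random Walk Feedback\\ on a Changing Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit problem with random walk feedback, an agent starts a walk at one of $K$ nodes, watches it until absorption, and earns its length. We let an adversary choose a new hidden graph in each of $T$ epochs, transition probabilities included. Every node must be visited from every start with probability at least $\alpha$. For $\alpha\le 1/14$ we prove that the normalized minimax regret is
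$\min\{T^{1-\frac{2}{\pi}\arctan\sqrt{\alpha}},\sqrt{KT}\}$
up to a factor $T^{o(1)}\sqrt{\log K}$. For $1/\sqrt3\le\alpha<1$ and large graphs, the optimal exponent of $T$ is $2/3$. An agent that keeps only the hitting time samples of the visited nodes gains nothing over a standard bandit, for any $\alpha<1$.
\end{abstract}

\section{Introduction}

A Multi-Armed Bandit (MAB) problem can become easier when pulling one arm says something about the others. Wang, Yang and Wang \cite{WYW}, motivated by influence maximization, introduced a model in which this information comes from a random walk. The arms are the nodes of a graph. Pulling an arm starts a walk, and the reward is the length of the walk. Each visited node supplies a free sample of its own reward, namely the length that remains after the first visit.

The graph in \cite{WYW} is allowed to change, but only through its edge lengths. The transition probabilities stay fixed. The algorithm relies on this: it learns from past epochs how often each node is visited, and divides by that probability.

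In this paper the transition probabilities change too. Past epochs then say nothing about the present visiting probabilities, and an adversary can make a node harder to see exactly when it is good. For general side observations this makes them worthless \cite{CHK}. We show that random walks behave differently, and we determine by how much.

More formally, suppose that each step is absorbing with probability at least $1/H$. Suppose also that each node is visited from each start with probability at least $\alpha$, so that $\alpha$ bounds the \emph{hitting centrality} of \cite{WYW}. For fixed $\alpha\le1/14$ and $H/K$ large, the minimax regret is
\begin{equation}\label{eq:main}
H\min\big\{T^{\beta(\alpha)},\ \sqrt{KT}\big\},\qquad \beta(\alpha):=1-\frac2\pi\arctan\sqrt\alpha ,
\end{equation}
up to a factor $T^{o(1)}\sqrt{\log K}$. If the transition matrices were disclosed, the regret would be $O(H\sqrt{T\log K/\alpha})$.

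The arctangent comes from the \emph{returns} of the walk. If a lap from a node back to itself succeeds with probability $r$, one trajectory gives unbiased estimates of $r,r^2,r^3,\dots$. To undo the sampling bias, the agent must combine them into an approximation of the constant $1$ on $[\alpha,1]$, using small coefficients. The best trade-off is governed by the harmonic measure of the unit circle, seen from $0$, in the disc slit along $[\alpha,1)$. This measure is $\frac4\pi\arctan\sqrt\alpha$.

Our contributions are the following.
\begin{enumerate}
\item We prove lower bounds with exponents $\beta(\alpha)$ and $2/3$ for every $\alpha<1$ (Theorems \ref{thm:lower} and \ref{thm:23}).
\item We give an algorithm whose regret divided by $H$ is $o(T)\sqrt{\log K}$ for every $\alpha>0$ (Theorem \ref{thm:upper}). Its exponent is optimal for $\alpha\le1/14$ and for $1/\sqrt3\le\alpha<1$. Between these ranges we do not determine the exponent.
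\item Question (Q) of \cite{WYW} asks whether too much is lost by reducing trajectories to hitting time samples. On a changing graph the answer is yes. With these samples alone, the regret is linear until $T$ is of order $K$ (Theorem \ref{thm:hit}).
\end{enumerate}

\subsection{Related Works}

The closest work is \cite{WYW}. For fixed transitions and constant $H$, it gives a lower bound $\Omega(\sqrt{KT})$ and an upper bound $\wt O(\sqrt{\kappa T})$, where $\kappa\le1+K\frac{1-\sqrt\alpha}{1+\sqrt\alpha}$. For changing transitions, the only earlier guarantee we know comes from ignoring the trajectory and running a bandit algorithm \cite{ACFS}.

Side observations have mostly been studied through feedback graphs \cite{MS,Alon}. Cohen, Hazan and Koren \cite{CHK} showed that hidden adversarial feedback graphs force regret $\Omega(\sqrt{KT})$, even with bounded independence number. Our lower bounds borrow their idea of correlating rewards with visibility. Positive results are known for graphs drawn from a fixed law \cite{Li,Esposito}, and for a changing observation probability shared by all arms \cite{KNV}. Cheikhi and Russo \cite{CR} quantify what first-visit samples lose when values are estimated in a fixed chain. Partially adversarial transitions in episodic MDPs are studied in \cite{SLM}.

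Several tools are adapted from other areas. Estimating a reciprocal probability by repeated trials is geometric resampling \cite{NB}. Our agent cannot resample, so it must find the trials inside one trajectory. Pairing polynomial approximation with moment matching is standard in estimating the unseen \cite{WuYang}, and complex analysis is used in the same way in population recovery \cite{Moitra,PSW}. The slit disc is the extremal domain of Beurling's projection theorem \cite{GM}. Our estimator telescopes as in multilevel Monte Carlo \cite{Giles}, and our weight update uses Catoni's transform \cite{Catoni}.

\section{Problem Setting}

A graph has transient nodes $[K]$ and an absorbing node $*$. It specifies transition probabilities $m_{ij}$ and lengths $l_{ij}\in[0,1]$ for $i\in[K]$ and $j\in[K]\cup\{*\}$. Let $v(i)$ be the expected length of the walk from $i$. Let $q_{ij}$ be the probability that this walk visits $j$, with $q_{ii}=1$.

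\begin{assumption}\label{ass}
Every graph satisfies $m_{i*}\ge1/H$ and $q_{ij}\ge\alpha$ for all $i,j\in[K]$.
\end{assumption}

In the notation of \cite{WYW}, $H=1/(1-\rho)$. The adversary fixes a sequence of $T$ such graphs. The agent knows only $K,T,H$ and $\alpha$. In epoch $t$ it picks a node $J_t$, and sees the nodes and edge lengths along one walk from $J_t$ in the $t$-th graph. The minimax regret is
\[
\R:=\inf_{\text{agent}}\ \sup_{\text{graphs}}\ \max_{j\in[K]}\ \E\sum_{t=1}^T\big(v_t(j)-v_t(J_t)\big).
\]

The number of steps of a walk is dominated by a geometric variable of mean $H$, so its second moment is at most $2H^2$. Let $G_{iu}=q_{iu}G_{uu}$ be the expected number of visits to $u$ from $i$. Put $\nu_u:=G_{uu}/H$ and $\bar l_u:=\sum_{y\in[K]\cup\{*\}}m_{uy}l_{uy}$. Since $\sum_uG_{iu}\le H$,
\begin{equation}\label{eq:green}
\frac{v(i)}{H}=\sum_u\nu_u\bar l_u\,q_{iu}\le1,\qquad \sum_u\nu_u\le\frac1\alpha .
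\end{equation}
In particular, Assumption \ref{ass} forces $H\ge\alpha K$. We therefore treat $H$ as a parameter, which sets the scale of the rewards.

\section{Information Theoretical Properties}

\subsection{Reduction to Standard MAB}

The \emph{hitting time feedback} of a trajectory lists the visited nodes in order of first visit, each with the length that remains after that visit. It contains everything used by the algorithms of \cite{WYW}. Let $\R^{\rm hit}$ be the minimax regret with this feedback.

For rewards in $[0,1]$, EXP3 has expected regret at most $3\sqrt{KT\log K}$ \cite{ACFS}. Truncating the length of a walk at $\lceil H\log T\rceil$ changes its mean by at most $H/T$. Hence
\begin{equation}\label{eq:exp3}
\R\le\R^{\rm hit}\le3\lceil H\log T\rceil\sqrt{KT\log K}+H .
\end{equation}

To see how far this can be improved, we use the standard testing argument of \cite{ACFS} in the following form. It applies to both kinds of feedback.

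\begin{lemma}\label{lem:test}
Let a graph satisfying Assumption \ref{ass} be generated from a random parameter with finitely many values. Suppose its law is invariant under relabelling the $K\ge2$ nodes. Let $\psi_1,\dots,\psi_K\in[-1,1]$ be functions of the parameter with mean zero. Let $O_i$ be the feedback from start $i$, and put $I_{ij}:=\E[\E[\psi_j\mid O_i]^2]$. If
\[
\E[\psi_j\,(v(j)-v(i))]\ge\Delta>0\ \text{ for all }i\ne j,\qquad \frac1K\sum_jI_{ij}\le I\ \text{ for all }i,
\]
then the minimax regret is at least $\frac{\Delta}{16}\min\{T,\sqrt{T/I}\}$.
\end{lemma}

\begin{proof}
Let $\varepsilon=\frac14\min\{1,(TI)^{-1/2}\}$. In instance $0$, the parameters of the $T$ graphs are independent draws from the given law. In instance $j$, that law is multiplied by $1+\varepsilon\psi_j$. Since $\E v(i)$ does not depend on $i$, each pull of $i\ne j$ in instance $j$ costs at least $\varepsilon\Delta$.

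The likelihood ratio of $O_i$ is $1+\varepsilon\E[\psi_j\mid O_i]$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. So a pull of $i$ adds at most $\varepsilon^2I_{ij}$ to the KL-divergence from instance $0$ to instance $j$. By the chain rule, the total divergence averaged over $j$ is at most $1/16$. By Pinsker's inequality, the average total variation distance is below $1/4$. Thus in some instance $j$, the expected number of pulls of $j$ is at most $T/K+T/4\le3T/4$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For $\alpha\in(0,1)$ and $\gamma>0$ there are $c,C_0>0$ such that, whenever $K\ge3$, $T\ge2$ and $H\ge C_0K$,
\[
\R\ge c\,H\,T^{-\gamma}\min\{T^{\beta(\alpha)},\sqrt{KT}\}.
\]
\end{theorem}

The proof uses weights on an interval that imitate evaluation at the point $0$ outside it. They are constructed in Appendix \ref{app:analytic}.

\begin{lemma}\label{lem:quad}
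Fix $\theta\in(0,\pi/4)$. For every large $\lambda$ there are a set $\mathcal X\subset[\tan^2\theta,1)$ of at most $\lambda^2$ points, weights $\sigma(x)\in[-1,1]$, a number $\epsilon\ge e^{-\lambda\theta}$, and a complex measure $\mu$ on the closed unit disc of total variation $O_\theta(e^{-\lambda\pi/4})$, such that every polynomial $f$ satisfies
\[
\sum_{x\in\mathcal X}\sigma(x)f(x)=\epsilon f(0)+\int f\,d\mu .
\]
\end{lemma}

The variable $x$ will be the rate at which the best node is visited. The perturbation then acts almost as if it were confined to a graph in which that node is never visited. We lower the absorption rate as we raise the visiting rate, so that the duration of the walk gives little away.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $s\in(\sqrt\alpha,1)$ so that $\theta:=\arctan(\sqrt\alpha/s)$ satisfies $1-2\theta/\pi\ge\beta(\alpha)-\gamma/2$. Then choose large constants $b$, $C_0$ and $\lambda_0$, in this order. All constants depend only on $\alpha$ and $\gamma$. Apply Lemma \ref{lem:quad} with $\lambda=\max\{\lambda_0,\frac2\pi\log T\}$, and set
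\[
\delta=e^{-\lambda\pi/4},\qquad \mathcal Y=s\mathcal X\cup\{s\}\subset[\alpha/s,s],\qquad n=|\mathcal Y|,\qquad \tau=\frac1{(1-s)H}.
\]

\textbf{Step 1: the graphs.}
Choose two distinct hubs $A_+,A_-$ uniformly. Every other node $i$ is a leaf, with a side $\chi_i\in\{+1,-1\}$ and a rate $\xi_i\in\mathcal Y$. Draw one more number $\xi_0\in\mathcal Y$. All these choices are uniform and independent.
\begin{itemize}
\item A hub moves to each leaf $i$ on its side with probability $2\xi_i\tau$, to the other hub with probability $b\tau$, and to $*$ with probability $(1-\xi_0)\tau\ge1/H$. Otherwise it stays, which has probability at least $1/2$ for large $C_0$.
\item A leaf moves to $*$ with probability $1/H$, and otherwise to its hub.
\item Edges leaving $A_+$ have length $1$. All others have length $0$.
\end{itemize}

To check the centrality, fix a leaf $i$. Let $x$ and $y$ be the probabilities of reaching it from its own hub and from the other hub. After erasing the trips through other leaves, each hub has absorption probability at most $k\tau$, where $k=1-\alpha/s+2K/H$. First-step analysis gives
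\[
y\ge\frac{bx}{b+k}\ge(1-k/b)x,\qquad (2\xi_i+b+k)x\ge2\xi_i+by .
\]
Hence $x\ge\xi_i/(\xi_i+k)\ge(\alpha/s)/(1+2K/H)$. Each hub is reached from every node with probability at least $(1-1/H)(1-k/b)$. So Assumption \ref{ass} holds for large $b$ and $C_0$.

With $\sigma(1):=0$, define
\[
\psi_j:=\chi_j\,\sigma(\xi_j/s)\,\I[\xi_j=\xi_0]\ \text{ if $j$ is a leaf},\qquad \psi_j:=0\ \text{ otherwise}.
\]
It has mean zero because $\chi_j$ is an independent sign.

\textbf{Step 2: complex rates.}
Fix a start $i$ and a node $j$. Condition on the hubs, with $j$ a leaf, and on the sides and rates of all other leaves. For a trajectory $\omega$, let $P^\chi_z(\omega)$ be the product of its transition probabilities when $\chi_j=\chi$ and $\xi_j=\xi_0=z$. This is a polynomial in $z$, and it vanishes identically if $P_s^\chi(\omega)=0$. We claim that
\begin{equation}\label{eq:complex}
\sum_\omega\frac{|P^\chi_z(\omega)|^2}{P^\chi_s(\omega)}\le\frac{12}{(1-s)^2}\qquad\text{for all complex }|z|\le s .
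\end{equation}

The sum is the total weight of all trajectories under the edge weights $\wt m=|m(z)|^2/m(s)$. Let $A$ be the hub of $j$, let $B$ be the other hub, and put $x=s-\operatorname{Re}z\in[0,2]$. We have $m_{AA}(z)=m_{AA}(s)-(z-s)\tau$ and $m_{BB}(z)=m_{BB}(s)+(z-s)\tau$. Therefore
\[
\wt m_{AA}\le m_{AA}(s)+2x\tau+8\tau^2,\qquad \wt m_{BB}\le m_{BB}(s)-2x\tau+8\tau^2 .
\]
Every other edge between transient nodes has $\wt m\le m(s)$. Edges into $*$ have $\wt m\le4m(s)/(1-s)^2$. A trajectory uses exactly one of these, so we take out the factor $4/(1-s)^2$ and reset their weights to $m(s)$.

Let $\phi=2+4x/b$ on $A$ and its leaves, $\phi=2$ on $B$ and its leaves, and $\phi(*)=1$. Then $\phi\le3$ for $b\ge8$. The drift $\sum_y\wt m_{uy}\phi(y)-\phi(u)$ is negative at every leaf $u$. At the hubs it is at most
\begin{align*}
u=A:&\quad(2x\tau+8\tau^2)(2+4x/b)-4x\tau-(1-s)\tau\le\tau\big(32/b+24\tau-(1-s)\big),\\
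u=B:&\quad2(-2x\tau+8\tau^2)+4x\tau-(1-s)\tau=\tau\big(16\tau-(1-s)\big).
\end{align*}
Both are negative for large $b$ and $C_0$. By induction on $N$, the trajectories with at most $N$ steps have total weight at most $\phi(i)\le3$. This proves \eqref{eq:complex}.

\textbf{Step 3: information and gap.}
Keep the conditioning of Step 2. Let $Q$ be the conditional law of the trajectory, and write $\|f\|^2=\sum_\omega|f(\omega)|^2/Q(\omega)$. Since $Q\ge P^\chi_s/(2n^2)$, \eqref{eq:complex} gives $\|P^\chi_z\|\le Cn$. By Lemma \ref{lem:quad} and Minkowski's inequality,
\begin{equation}\label{eq:split}
\E\big[\psi_j\I[O_i=\omega]\big]=\frac1{2n^2}\sum_{\chi=\pm1}\chi\sum_{x\in\mathcal X}\sigma(x)P^\chi_{sx}(\omega)
=\frac{\epsilon}{2n^2}(P_0^+-P_0^-)(\omega)+D(\omega),
\end{equation}
where $\|D\|\le C\delta$. At $z=0$ the leaf $j$ cannot be entered, so $P_0^+=P_0^-$ for every start $i\ne j$. By Jensen's inequality, $I_{ij}$ is at most the average squared norm of \eqref{eq:split}. Thus $I_{ij}\le C\delta^2$ for $i\ne j$, and $I_{jj}\le C\epsilon^2$. We may take $I=C(1/T+\epsilon^2/K)$.

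Now sum \eqref{eq:split} against the length of $\omega$. By Cauchy--Schwarz, $D$ contributes at most $C\delta H$ in absolute value. For $i=j$ the other term contributes
\[
\frac{\epsilon}{2n^2}\Big(1-\frac1H\Big)\big(v_0(A_+)-v_0(A_-)\big),
\]
where $v_0$ is the expected length at $z=0$. In that graph $v_0(A_+)\ge1/((b+2)\tau)$, and $A_-$ reaches $A_+$ with probability at most $b/(b+1)$. So $v_0(A_+)-v_0(A_-)\ge cH$.

Node $j$ is a leaf with probability at least $1/3$. Also $n^2\delta/\epsilon\to0$ as $\lambda\to\infty$. Hence we may take $\Delta=cH\epsilon/n^2$, and Lemma \ref{lem:test} gives
\[
\R\ge cHn^{-2}\min\{\epsilon T,\sqrt{KT}\}.
\]
The theorem follows from $\epsilon\ge cT^{-2\theta/\pi}$ and $n^{-2}\ge cT^{-\gamma/2}$.
\end{proof}

The next two theorems are proved in Appendix \ref{app:ring}. The first shows that \eqref{eq:main} needs a restriction on $\alpha$, since $\beta(\alpha)<2/3$ for $\alpha>1/3$. The second shows that \eqref{eq:exp3} is nearly optimal for hitting time feedback.

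\begin{theorem}\label{thm:23}
Let $\alpha\in(0,1)$ and $K\ge T\ge8$. If $H$ is large enough in terms of $K$ and $\alpha$, then $\R\ge c_\alpha HT^{2/3}$.
\end{theorem}

\begin{theorem}\label{thm:hit}
Let $\alpha\in(0,1)$ and $K\ge4$. If $H$ is large enough in terms of $K$ and $\alpha$, then $\R^{\rm hit}\ge c_\alpha H\min\{T,\sqrt{KT}\}$ for all $T$.
\end{theorem}

\section{Algorithms for Random Walk Feedback on a Changing Graph}

\subsection{Exponential Weights for Adversarially Chosen Transitions}

The agent knows one sampling probability exactly, namely that of its own starting node. We use it by hiding the start among many simulated starts, which form a \emph{reference set} $Z$. A walk from a typical node $j$ soon enters $Z$, at a node of almost the same value. With known probability that node is the actual start, and then the trajectory has closed a lap through $j$. The unknown probability of the lap is removed by counting further laps, with coefficients from the next lemma. Its proof is in Appendix \ref{app:analytic}.

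\begin{lemma}\label{lem:F}
Let $\theta\in(0,\pi/4)$ and $\lambda\ge2$. Put $\epsilon=11e^{-\lambda\theta}$ and $W=\lambda\epsilon e^{\lambda\pi/4}$. There is a real power series $F(z)=\sum_{n\ge0}c_nz^n$ with $c_0=1$ and $\sum_n|c_n|\le W$, such that
\[
0\le F\le1\ \text{ on }[0,1],\qquad F\le\epsilon\ \text{ on }[(1-1/\lambda)\tan^2\theta,\,1].
\]
\end{lemma}

A larger reference set lowers the bias and raises the variance. So does each use of $F$. We split the estimate into $L$ levels, and use large sets only at levels with few factors $F$. Let $L=\lceil\sqrt{\log T}\rceil$ and $\lambda=2\log T/(\pi L)$, and assume $T$ is so large that $\lambda\ge2$ and $\epsilon<1$. There are two variants:
\[
\begin{array}{c|c|c|c}
&\theta&\text{number of draws }N_k&\text{waypoint }y\\\hline
\text{A}&\min\{\arctan\sqrt\alpha,\ \pi/12\}&\lceil\epsilon^{-2(L-k+1)}\rceil&j\\
\text{B}&\min\{\arctan\alpha,\ \pi/6\}&\lceil\epsilon^{-(L-k+1)}\rceil&u
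\end{array}
\]
Here $j$ is the node being evaluated, and $u$ is a node at which length is collected.

\paragraph{Reference sets.}
Fix an epoch, in which the start $J$ is drawn from a distribution $p$. For $k=1,\dots,L$, let $Z_k'$ be the set of values of $N_k$ fresh draws from $p$. Let $Z_k$ be the set of values in a list consisting of $J$ and $N_k-1$ fresh draws. Let $w_k$ be $N_k$ divided by the multiplicity of $J$ in that list. Write $\E_k$ for the average over a set $Z$ of $N_k$ independent draws. Exchangeability of the list gives
\begin{equation}\label{eq:root}
\E[w_kf(J,Z_k)]=\E_k\sum_{z\in Z}f(z,Z),\qquad \E[w_k^2|f(J,Z_k)|]\le N_k\,\E_k\sum_{z\in Z}|f(z,Z)| .
\end{equation}

\paragraph{Routes.}
A \emph{route} is a list of targets, each a node or a set. We wait until the walk is in the first target, then until it is in the second, and so on. A wait may take no time. The route is \emph{completed} if the last target is reached before absorption. A \emph{lap through $Z$} is the route $(Z,y,j)$.

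For nodes $j,u$ and integers $n_1,\dots,n_{k-1}\ge0$, $n_k\ge1$, consider this route:
\begin{quote}
Go to $y$ and then to $j$. For $i=1,\dots,k-1$, make $n_i$ laps through $Z_i'$. Make $n_k-1$ laps through $Z_k$. Finally go to $Z_k$.
\end{quote}
If it is completed and ends at $J$, let $Y_{u,\mathbf n}$ be the total length collected afterwards on edges leaving $u$, divided by $H$. Otherwise let $Y_{u,\mathbf n}=0$. The estimate at level $k$ is
\[
\wh V_k(j):=-w_k\sum_u\sum_{\mathbf n}c_{n_1}\cdots c_{n_k}Y_{u,\mathbf n}.
\]

\paragraph{Bonuses.}
The sum of these estimates is accurate only on average over $j\sim p$. Two statistics detect the nodes at which it may be too low.

Let $\wh a_k(j)$ be the indicator that the route $(j)$ is completed but $(j,Z_k)$ is not. Next, suppose that the route $(j,Z_k,j,Z_k)$ is completed at time $s_0$, and that its second target is met at $z'$ and its fourth at $J$. With $X_s$ the position at time $s$, let
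\[
\wh d_k(j):=\frac{2w_k}{H}\sum_{s\ge s_0:\,X_s\ne*}\Big(\I_s(J,X_s,z')-\I_s(z',X_s,J)\Big),
\]
where $\I_s$ indicates that a route begun at time $s$ is completed. In all other cases let $\wh d_k(j)=0$. The final estimate is
\begin{equation}\label{eq:est}
\wh v(j):=\sum_{k=1}^L\wh V_k(j)+\epsilon^L\sum_{k=1}^LN_k\Big(3L\lambda\alpha^{-2}\,\wh a_k(j)+\alpha^{-7}\,\wh d_k(j)\Big).
\end{equation}
Variant B omits the terms $\wh d_k$.

\begin{algorithm}[h]
\caption{}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $K,T,H,\alpha$ and a variant. Set $\eta=\sqrt{\log K}\;T^{2\theta/\pi-1}$, and let $p_1$ be uniform.
\For{$t=1,\dots,T$}
\State Play $J_t\sim p_t$ and observe the trajectory.
\State Draw the reference sets from $p_t$, and compute $\wh v_t(j)$ for all $j$ by \eqref{eq:est}.
\State Set $p_{t+1}(j)\propto p_t(j)\,\varphi(\eta\wh v_t(j))$, where $\varphi(x)=1+x+x^2/2$.
\EndFor
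\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $K\ge2$ and $H$, and every sequence of graphs satisfying Assumption \ref{ass}, either variant of Algorithm \ref{alg} has regret at most
\[
H\sqrt{\log K}\;T^{1-2\theta/\pi+o(1)} .
\]
The term $o(1)$ tends to zero as $T\to\infty$, at a rate that depends only on $\alpha$.
\end{theorem}

Note that $\tan^2(\pi/12)=7-4\sqrt3>1/14$ and $\tan(\pi/6)=1/\sqrt3$. Combining Theorem \ref{thm:upper} with \eqref{eq:exp3} and Theorems \ref{thm:lower} and \ref{thm:23} gives our main result.

\begin{corollary}
For $0<\alpha\le1/14$ and $\gamma>0$ there are $c,C>0$ such that, whenever $K\ge3$, $T\ge2$ and $H\ge CK$,
\[
cT^{-\gamma}\ \le\ \frac{\R}{H\min\{T^{1-\frac2\pi\arctan\sqrt\alpha},\sqrt{KT}\}}\ \le\ CT^{\gamma}\sqrt{\log K}.
\]
For $1/\sqrt3\le\alpha<1$, $K\ge T\ge8$ and $H$ large in terms of $K$ and $\alpha$, the same bounds hold for $\R/(HT^{2/3})$.
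\end{corollary}

\subsubsection{Analysis of Algorithm \ref{alg}}

Fix a graph, a distribution $p$ and a node $j$. For a nonempty set $Z$, let $h(z)$ be the probability that the walk from $j$ first enters $Z$ at $z$, counting time zero. Define
\begin{align*}
a&:=1-\sum_zh(z),& d&:=\sum_u\nu_u\sum_{z,z'}h(z)h(z')(q_{zu}-q_{z'u})^2,\\
r_u&:=\sum_zh(z)q_{zy}q_{yj},& \wt q_u&:=\frac1{r_u}\sum_zh(z)q_{zy}q_{yj}\,q_{zu}.
\end{align*}
Thus $a$ is the probability of missing $Z$, and $d$ measures how much the entry point matters. The number $r_u$ is the probability of completing a lap, and $\wt q_u$ is our substitute for $q_{ju}$. We have $1-a\ge\alpha$, and $r_u\ge(1-a)\tan^2\theta$ in both variants.

\begin{lemma}\label{lem:typical}
If $j\sim p$, and $Z$ is formed from $N$ further independent draws from $p$, then $\E a\le1/(\alpha N)$ and $\E d\le2/(\alpha^2N)$.
\end{lemma}

\begin{proof}
Let $S$ be the set of values of all $N+1$ draws. Let each draw in turn play the role of $j$, with the others forming $Z$. By exchangeability, it suffices to show that the resulting values of $a$ sum to at most $1/\alpha$, and those of $d$ to at most $2/\alpha^2$. A repeated draw has $a=d=0$. Any other draw $x$ has $Z=S\setminus\{x\}$.

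Start a walk in $S$, and record its position whenever it reaches a point of $S\cup\{*\}$ different from the last one recorded. The records $U_0,U_1,\dots$ form a Markov chain, stopped at $*$, which visits each $x\in S$ with probability at least $\alpha$. So for $\phi\ge0$,
\begin{equation}\label{eq:trace}
\alpha\sum_{x\in S}\E[\phi(x,U_1)\mid U_0=x]\le\E\sum_{n:\,U_n\ne*}\phi(U_n,U_{n+1}).
\end{equation}
For $\phi(x,x')=\I[x'=*]$ the right side is $1$. This proves the bound for $a$.

Fix $u$ and put $q_{*u}=0$. Then $M_n=1-q_{U_nu}$ is a submartingale in $[0,1]$, so
\[
\E(M_{n+1}-M_n)^2\le\E M_{n+1}^2-\E M_n^2 .
\]
Hence the right side of \eqref{eq:trace} is at most $1$ for $\phi(x,x')=(q_{xu}-q_{x'u})^2$. The sum over $z,z'$ in the definition of $d$ is at most twice the variance of $q_{U_1u}$ given $U_0=x$. That is at most $2\E[\phi(x,U_1)\mid U_0=x]$. Sum over $x$, and then over $u$ using \eqref{eq:green}.
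\end{proof}

\begin{lemma}\label{lem:local}
Let $e^\pm:=\sum_u\nu_u(\wt q_u-q_{ju})_\pm$, where $(\cdot)_\pm$ are the positive and negative parts. In variant A, $e^++e^-\le2a/\alpha+\sqrt{d/\alpha^3}$. In variant B, $e^-\le a$ and $e^+\le a/\alpha+d/\alpha^2$.
\end{lemma}

\begin{proof}
Put $\bar q_u=\sum_zh(z)q_{zu}$. Then $G_{uu}(q_{ju}-\bar q_u)\ge0$ is the expected number of visits to $u$ before entering $Z$. Each of these visits is followed by absorption with probability at least $1/H$. Hence
\begin{equation}\label{eq:early}
\sum_u\nu_u(q_{ju}-\bar q_u)\le a .
\end{equation}

In variant A, let $\wt h(z)=h(z)q_{zj}/r_u$. This is a probability vector with $\wt h\le h/\alpha^2$, and
\[
\wt q_u-\bar q_u=a\wt q_u+\sum_{z,z'}h(z)\wt h(z')(q_{z'u}-q_{zu}).
\]
Cauchy--Schwarz and \eqref{eq:green} give $\sum_u\nu_u|\wt q_u-\bar q_u|\le a/\alpha+\sqrt{d/\alpha^3}$. Now add \eqref{eq:early}.

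In variant B, $\wt q_u=\sum_zh(z)q_{zu}^2/\bar q_u$, and so
\[
\wt q_u-\bar q_u=a\wt q_u+\frac1{2\bar q_u}\sum_{z,z'}h(z)h(z')(q_{zu}-q_{z'u})^2\ge0 .
\]
Thus \eqref{eq:early} bounds $e^-$. The bound on $e^+$ follows from $\alpha^2\le\bar q_u\le q_{ju}$.
\end{proof}

Write $a_k=\E_ka$, $d_k=\E_kd$ and $\Pi_{k,u}=\prod_{i\le k}\E_iF(r_u)$, with $\Pi_{0,u}=1$. Let $\|\cdot\|_2$ be the $L^2$ norm over the start, the reference sets and the walk.

\begin{lemma}\label{lem:moments}
For every $j$ and $k$,
\begin{gather*}
\E\wh V_k=\sum_u\nu_u\bar l_u\,\Pi_{k-1,u}\,\E_k\big[(1-F(r_u))\wt q_u\big],\qquad \|\wh V_k\|_2\le W^k\sqrt{2N_k}/\alpha,\\
\alpha a_k\le\E\wh a_k\le a_k,\qquad \alpha^4d_k\le\E\wh d_k\le d_k,\qquad\|\wh d_k\|_2\le\sqrt{8N_k}.
\end{gather*}
\end{lemma}

\begin{proof}
Condition on the sets and on $J=z$, and let $h$ and $a$ refer to $Z_k$. By the strong Markov property, $Y_{u,\mathbf n}$ has conditional mean
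\[
q_{zy}q_{yj}\prod_{i<k}r_u(Z_i')^{n_i}\cdot r_u(Z_k)^{n_k-1}\,h(z)\,q_{zu}\nu_u\bar l_u .
\]
Summing over $z\in Z_k$ gives $\nu_u\bar l_u\prod_{i<k}r_u(Z_i')^{n_i}\cdot r_u(Z_k)^{n_k}\,\wt q_u(Z_k)$. The formula for $\E\wh V_k$ follows from \eqref{eq:root}, the independence of the sets $Z_i'$, and $-\sum_{n\ge1}c_nr^n=1-F(r)$.

The route ends at $z$ with conditional probability at most $h(z)$. The number of later visits to $u$ is dominated by a geometric variable of mean $G_{uu}$. So \eqref{eq:root} gives $\|w_kY_{u,\mathbf n}\|_2\le\sqrt{2N_k}\,\nu_u$. Summing over $u$ and $\mathbf n$ bounds $\|\wh V_k\|_2$.

The conditional mean of $\wh a_k$ is $q_{zj}a\in[\alpha a,a]$.

For $\wh d_k$, the initial route has probability $q_{zj}h(z')q_{z'j}h(z)$. It is followed by $G_{zu}=H\nu_uq_{zu}$ visits to $u$ on average. Each visit contributes $q_{uz}q_{uz'}(q_{zu}-q_{z'u})$ in expectation. By \eqref{eq:root},
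\[
\E\wh d_k=\E_k\sum_{z,z',u}\big(q_{zj}q_{z'j}q_{uz}q_{uz'}\big)\,\nu_uh(z)h(z')\cdot2q_{zu}(q_{zu}-q_{z'u}).
\]
Symmetrizing in $z,z'$ replaces the last factor by $(q_{zu}-q_{z'u})^2$. The product in parentheses lies in $[\alpha^4,1]$, which gives the bounds on the mean. Finally, $|\wh d_k|$ is at most $2w_k/H$ times the number of remaining steps, and it vanishes outside an event of conditional probability at most $h(z)$. So \eqref{eq:root} gives $\E\wh d_k^{\,2}\le8N_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Constants $C$ depend only on $\alpha$.

\textbf{Step 1: bias.}
Lemma \ref{lem:F} gives $F(r_u)\le\epsilon$ when $a\le1/\lambda$. Hence $0\le\E_kF(r_u)\le\min\{1,\epsilon+\lambda a_k\}$. Expanding the product one factor at a time, starting with the first,
\[
0\le\Pi_{k,u}\le\epsilon^k+\Sigma,\qquad\Sigma:=\lambda\sum_{i=1}^L\epsilon^{i-1}a_i .
\]
The sum $\sum_k\Pi_{k-1,u}\E_k[1-F(r_u)]$ telescopes to $1-\Pi_{L,u}$. By \eqref{eq:green} and Lemma \ref{lem:moments}, the bias $B(j):=\sum_k\E\wh V_k(j)-v(j)/H$ therefore equals
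\[
\sum_u\nu_u\bar l_u\Big(-\Pi_{L,u}q_{ju}+\sum_k\Pi_{k-1,u}\E_k\big[(1-F(r_u))(\wt q_u-q_{ju})\big]\Big).
\]
Since $|\wt q_u-q_{ju}|\le1$,
\[
-\epsilon^L-\frac{(L+1)\Sigma}{\alpha}-\sum_k\epsilon^{k-1}\E_ke^-\ \le\ B(j)\ \le\ \frac{L\Sigma}{\alpha}+\sum_k\epsilon^{k-1}\E_ke^+ .
\]
Both variants have $\epsilon^{k-1}\le\epsilon^LN_k$, and variant A has $\epsilon^{k-1}\le\epsilon^L\sqrt{N_k}$. Lemma \ref{lem:local} and $\sqrt x\le1+x$ now give
\begin{equation}\label{eq:bias}
|B(j)|\le\epsilon^L\Big(L+1+\sum_kN_k\big(3L\lambda a_k/\alpha+d_k/\alpha^3\big)\Big).
\end{equation}
In variant B, the bound on $-B(j)$ holds without the terms $d_k$.

By Lemma \ref{lem:moments}, the bonuses in \eqref{eq:est} cover, in expectation, the terms of the bound on $-B(j)$ that depend on $j$. By Lemma \ref{lem:typical}, the averages of $N_ka_k$ and $N_kd_k$ over $j\sim p$ are at most $C$. Therefore
\begin{equation}\label{eq:opt}
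\E\wh v(j)\ge\frac{v(j)}H-(L+1)\epsilon^L\ \text{ for every }j,\qquad
\sum_jp(j)\Big(\E\wh v(j)-\frac{v(j)}H\Big)\le CL^2\lambda\epsilon^L .
\end{equation}

\textbf{Step 2: second moment.}
We have $e^{\lambda L}=T^{2/\pi}$, while $(11\lambda)^L$ and $1/\epsilon$ are $T^{o(1)}$. Thus
\[
\epsilon^L=T^{-2\theta/\pi+o(1)},\qquad W^L=T^{1/2-2\theta/\pi+o(1)} .
\]
In variant A, Lemma \ref{lem:moments} bounds each $\|\wh V_k\|_2$ by $C\epsilon^{-1}\max\{W,\epsilon^{-1}\}^L$, and the norm of the bonuses by $CL^2\lambda\epsilon^{-2L}$. In variant B, the bounds are $C\epsilon^{-1}\max\{W,\epsilon^{-1/2}\}^L$ and $CL^2\lambda$. The condition $\theta\le\pi/12$ gives $\epsilon^{-2L}\le W^LT^{o(1)}$, and $\theta\le\pi/6$ gives $\epsilon^{-L/2}\le W^LT^{o(1)}$. So in both variants, for every $j$,
\[
\|\wh v(j)\|_2\le S:=T^{1/2-2\theta/\pi+o(1)} .
\]

\textbf{Step 3: regret.}
We have $\varphi>0$ and $\varphi(x)\varphi(-x)\ge1$, so $\log\varphi(x)\ge-\log\varphi(-x)\ge x-x^2/2$. Comparing the weight of $j$ with the total weight gives
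\[
\sum_t\Big(\eta\wh v_t(j)-\tfrac{\eta^2}2\wh v_t(j)^2\Big)\le\log K+\sum_t\sum_ip_t(i)\Big(\eta\wh v_t(i)+\tfrac{\eta^2}2\wh v_t(i)^2\Big).
\]
Apply \eqref{eq:opt} and Step 2 in each epoch, conditionally on the past. The regret against $j$ is then at most
\[
H\Big(\frac{\log K}{\eta}+\eta TS^2+CL^2\lambda\epsilon^LT\Big)\le H\sqrt{\log K}\;T^{1-2\theta/\pi+o(1)} .\qedhere
\]
\end{proof}

If the transition matrix is disclosed, the hitting time sample of $j$ can be divided by $H\sum_ip(i)q_{ij}$. This estimate of $v(j)/H$ is unbiased, with second moment at most $2/\alpha$. Step 3 with a suitable $\eta$ then gives the bound $O(H\sqrt{T\log K/\alpha})$ stated in the introduction.

\section{Conclusion}

We have studied random walk feedback when an adversary controls the whole graph. Hitting time samples are then no better than bandit feedback in the minimax sense. Full trajectories reduce the dependence on $K$ to $\sqrt{\log K}$. The optimal exponent of $T$ is $1-\frac2\pi\arctan\sqrt\alpha$ for $\alpha\le1/14$, and $2/3$ for $1/\sqrt3\le\alpha<1$. For $7-4\sqrt3<\alpha<1/\sqrt3$, our results place it between $\max\{2/3,\beta(\alpha)\}$ and $\min\{5/6,\beta(\alpha^2)\}$, and its exact value is open.

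\appendix

\section{Proof Details of Theorems \ref{thm:23} and \ref{thm:hit}}\label{app:ring}

Both proofs use a ring of stars. Its parameters are $n\ge2$, $g\in(0,1)$, and numbers $g_0,\dots,g_n\in(0,1]$ with $g_0\le g$ and $\Gamma:=\prod_ag_a>\alpha$. Put $\tau=1/((1-g)H)$ and $\zeta=H^{-1/3}$.

Choose distinct hubs $A_0,\dots,A_n$ uniformly, with indices modulo $n+1$. The hub $A_a$ has side $a$. Every other node $i$ is a leaf, with an independent uniform side $\chi_i\in\{1,\dots,n\}$. An \emph{attempt} at $A_a$ leads to $A_{a+1}$ with probability $g_a$, and to $*$ otherwise.
\begin{itemize}
\item At $A_0$ the walk makes an attempt with probability $\tau$, and otherwise stays. Edges leaving $A_0$ have length $1$, and all others have length $0$.
\item At any other node the walk is absorbed with probability $1/H$. If it survives at a leaf, it moves to the hub of that leaf. If it survives at a hub, it makes an attempt with probability $\zeta$, and otherwise moves to a uniform node on the same side.
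\end{itemize}

Let $H\to\infty$ with everything else fixed. The walk takes $O(\zeta^{-2})=o(H)$ steps outside $A_0$ on average. So with probability $1-o(1)$ it ends in a failed attempt. Also with probability $1-o(1)$, it visits all leaves of a hub, in uniformly random order, between its first arrival and its first attempt there. Hence Assumption \ref{ass} holds for large $H$. With $V=(1-g)H/(1-\Gamma)$,
\begin{equation}\label{eq:ring}
v(A_0)/V\to1,\qquad v(i)/V\to g_ag_{a+1}\cdots g_n\quad\text{for $i$ on side }a\ge1 .
\end{equation}
These facts remain true if $n=2$, $g_1=1$, and the leaves on side $2$ move to $A_1$ instead of $A_2$. We call this the \emph{redirected} ring.

\begin{proof}[Proof of Theorem \ref{thm:23}]
Let $n=\lceil T^{1/3}\rceil$, so that $n+1\le K/2$. Fix $\kappa>0$ with $e^{-8\kappa}>\alpha$. Put $\kappa_0=\kappa$, and $\kappa_a=\kappa/n$ for $1\le a\le n$. Draw independent uniform signs $s_0,\dots,s_n$, and set
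\[
\phi_a=e^{s_a\kappa_a},\qquad g_a=e^{-2(\kappa_a+\kappa_{a+1})}\phi_{a+1}/\phi_a .
\]
Then $\Gamma=e^{-8\kappa}$ and $g_0,g_n\le g:=e^{-\kappa}$. Let $\psi_j=-s_0s_{\chi_j}$ if $j$ is a leaf, and $\psi_j=0$ otherwise.

Condition on the hubs and sides, with $j$ a leaf on side $x$. For $a\ge1$ we have $g_a\cdots g_n=b_a\phi_0/\phi_a$, with a deterministic $b_a\in[\Gamma,1]$. Moreover,
\[
\E[\psi_j\phi_0/\phi_a]=\sinh(\kappa)\sinh(\kappa/n)\,\I[a=x].
\]
Given only that $j$ is a leaf on side $x$, a node $i\ne j$ lies on that side with probability at most $1/n\le1/2$. So by \eqref{eq:ring} we may take $\Delta=c_\alpha H/n$.

Consider a trajectory that starts on side $a$ and is absorbed from side $e$. The factors from its successful attempts telescope, and its last factor is affine in $g_e$. Its probability is therefore a linear combination of $\phi_e/\phi_a$ and $\phi_{e+1}/\phi_a$, with coefficients free of the signs. This is uncorrelated with $s_0s_x$ unless $a=0$, or $a=x$ and $e\in\{0,n\}$.

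In the latter case $1-g_e\ge1-g$, so flipping $s_x$ changes the probability by a factor $1+O_\alpha(1/n)$. The posterior mean of $\psi_j$ is then $O_\alpha(1/n)$. For a start $i\ne j$, the events $a=0$ and $a=x$ have probabilities at most $1/K$ and $1/n$. Thus $I_{ij}\le1/K+C_\alpha/n^3$. Since $I_{jj}\le1$ and $K\ge T$, we may take $I=C_\alpha/T$ in Lemma \ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hit}]
Let $n=2$, fix $g\in(\alpha^{1/3},1)$, and put $\kappa=(1-g)/2$. Draw independent uniform signs $s_1,s_2$. Let $g_a=1$ if $s_a=1$ and $g_a=g$ otherwise, so that $\E[s_ag_a]=\kappa$. Toss an independent fair coin.
\begin{itemize}
\item On heads, use the ordinary ring and put $\psi=s_1s_2$.
\item On tails, reset $g_1=1$, use the redirected ring, and put $\psi=-\kappa s_2/2$.
\end{itemize}
In both cases let $g_0=g^3/(g_1g_2)\le g$, so that $\Gamma=g^3$. Define $\psi_j=\psi\,\I[j\text{ is a leaf on side }1]$.

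A direct calculation gives
\[
\E\psi=0,\qquad\E[\psi g_1g_2]=\kappa^2/4,\qquad\E[\psi g_2]=-\kappa^2/4 .
\]
Node $j$ is a leaf on side $1$ with probability at least $1/8$. Given this, a node $i\ne j$ is equally likely to lie on side $1$ or side $2$. By \eqref{eq:ring}, $\E[\psi_jv(i)]=o(H)$, whereas $\E[\psi_jv(j)]\ge V(\kappa^2/32-o(1))$. So we may take $\Delta=c_\alpha H$.

Suppose that the start $i\ne j$ is a leaf. Let $A_a$ be the first hub visited. Given the coin, $a=1$ has probability $\varrho$, where $\varrho=1/2$ on heads and $\varrho=1$ on tails. Consider an ideal walk that advances around the ring from $A_a$, with success probabilities $g_0,g_1,g_2$ at the respective hubs. It lists the leaves of each new hub in uniform order, and collects a geometric length of mean $1/\tau$ at each stay in $A_0$. Its hitting time feedback can be coupled to agree with the real one with probability $1-o(1)$. Indeed, the detours in the redirected ring have length zero and meet only nodes already listed.

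Let $N$ be the number of advances of the ideal walk. Given the coin and the signs, for $k\ge0$ and $r=0,1,2$ respectively,
\begin{align*}
\Pr(a=1,\,N\ge3k+r)&=g^{3k}\varrho\cdot(1,\ g_1,\ g_1g_2),\\
\Pr(a=2,\,N\ge3k+r)&=g^{3k}(1-\varrho)\cdot(1,\ g_2,\ g^3/g_1).
\end{align*}
All six quantities are uncorrelated with $\psi$. The first two do not involve $s_2$. The last three vanish on tails and involve at most one sign on heads. For the remaining one,
\[
\E[\psi\varrho g_1g_2]=\tfrac12\cdot\tfrac12\kappa^2-\tfrac12\cdot\tfrac\kappa2\cdot\kappa=0 .
\]
Hence $\E[\psi\mid a,N]=0$.

The ideal feedback is determined by $(a,N)$, the hubs, the sides of the leaves other than $i$, and independent randomness. The last three are independent of $(\psi,a,N)$, and they determine whether $j$ is a leaf on side $1$. So $\psi_j$ has conditional mean zero given the ideal feedback. Since $i$ is a hub with probability $3/K$,
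\[
I_{ij}\le\sup_{|f|\le1}\E[\psi_jf(O_i)]\le3/K+o(1)\qquad(i\ne j).
\]
With $I_{jj}\le1$, we may take $I=5/K$ for large $H$. Lemma \ref{lem:test} completes the proof.
\end{proof}

\section{Proof Details of Lemmas \ref{lem:quad} and \ref{lem:F}}\label{app:analytic}

Both proofs use the fact that $\tanh$ maps the strip $|\operatorname{Im}t|<\pi/4$ conformally onto the unit disc. They also use $|\sinh y|\le|\cos(x+\mathrm iy)|\le\cosh y$.

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Put $a=\tan^2\theta$ and $\zeta(t)=(a+\tanh^2t)/(1+a\tanh^2t)$. This even function is holomorphic on the closed strip, where $|\zeta|\le1$. It maps the real line into $[a,1)$, and $\zeta(\mathrm i\theta)=0$. Let $N=\lfloor\lambda^2\rfloor$, and integrate
\[
\frac{f(\zeta(t))\,e^{-t^2}}{2\pi\mathrm i\,(t-\mathrm i\theta)\cos(\lambda t)}
\]
around the rectangle $|\operatorname{Re}t|\le N\pi/\lambda$, $|\operatorname{Im}t|\le\pi/4$. The poles inside are $\mathrm i\theta$ and $\pm t_k$, where $t_k=(k+\frac12)\pi/\lambda$ and $0\le k<N$. By the residue theorem, the integral equals $\epsilon f(0)-\sum_k\sigma(x_k)f(x_k)$, with
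\[
x_k=\zeta(t_k),\qquad\epsilon=\frac{e^{\theta^2}}{\cosh(\lambda\theta)}\ge e^{-\lambda\theta},\qquad\sigma(x_k)=\frac{(-1)^k\,2t_ke^{-t_k^2}}{\lambda(t_k^2+\theta^2)} .
\]
Here $|\sigma(x_k)|\le1/(\lambda\theta)\le1$.

The integral also has the form $-\int f\,d\mu$, where $\mu$ is the image under $\zeta$ of a measure on the contour. On the horizontal sides, $|t-\mathrm i\theta|\ge\pi/4-\theta$ and $|\cos(\lambda t)|\ge\sinh(\lambda\pi/4)$, while $|e^{-t^2}|$ has bounded integral. On the vertical sides, $|t-\mathrm i\theta|\ge1$, $|\cos(\lambda t)|\ge1$ and $|e^{-t^2}|\le2e^{-\lambda^2}$. So $\mu$ has total variation $O_\theta(e^{-\lambda\pi/4})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:F}]
Put $s=1-1/\lambda$, $a=s^2\tan^2\theta$ and $\theta_1=\arctan\sqrt a\ge\theta-1/\lambda$. Define
\[
\Phi(z)=\frac{\cos^2\Big(\frac\lambda2\operatorname{artanh}\sqrt{\frac{z-a}{1-az}}\Big)}{\cosh^2(\lambda\theta_1/2)},\qquad F(z)=\Phi(sz).
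\]
The numerator is even in the square root, so $\Phi$ is holomorphic in the unit disc. The denominator is at least $e^{\lambda\theta-1}/4\ge1/\epsilon$.

On $[a,1)$ the argument of the cosine is real, so $0\le\Phi\le\min\{1,\epsilon\}$. On $[0,a]$ it is imaginary, with modulus at most $\lambda\theta_1/2$ and equality at $0$. So $0\le\Phi\le1$ there, and $\Phi(0)=1$. This gives the stated bounds on $F$.

Finally, $|\Phi|\le\epsilon\cosh^2(\lambda\pi/8)\le\epsilon e^{\lambda\pi/4}$ on the disc. Cauchy's estimate gives $|c_n|\le s^n\epsilon e^{\lambda\pi/4}$, and these bounds sum to $W$.
\end{proof}

\end{document}
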